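# Ranking from contests: an ordinal characterization of break-even scoring

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This article asks which methods can rank alternatives from "contest" outcomes when the alternatives have faced different opponents. We consider rules that order any finite set of teams connected by weighted contests with positive prize shares, that ignore names, and that rank a single contest by share per entry. No scores or choice probabilities are assumed. We prove that such a rule satisfies four ordinal axioms, concerning padded schedules, aliases, playoffs and continuity, if and only if it is a *break-even rule*: each contest moves zero-sum stakes among its participants, and teams are ranked by the unique scores at which everyone breaks even. For paired comparisons we list these rules explicitly. A break-even rule is immune to vote trading exactly when its scores equate expected and actual performance. Adding immunity to spoilers leaves a single rule, that of Schnakenberg and Penn. This last characterization, and a companion for Zermelo's ranking, also hold with zero shares when the teams are pairwise comparable.

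## 1. INTRODUCTION

Students take different classes, candidates run in different districts, and teams play different schedules. To rank them, an analyst usually posits that each has a numerical quality, chooses a formula linking qualities to outcomes, and solves for the qualities. Schnakenberg and Penn (2014) do this for *contests*, in which any number of teams divide a prize. They assume that expected shares follow Luce's formula and that each team's expected total equals its actual total. An important motivation is that contestants may choose their contests strategically, and a good method should resist this.

These assumptions are not the only plausible ones, and the choice matters. Suppose that four teams play three matches:

| Match | Result |
|---|---|
| 1 against 2 | 70–30 |
| 2 against 3 | 70–30 |
| 4 against 3 | 85–15 |

Three familiar methods score them as follows:

| Method | Team 1 | Team 2 | Team 3 | Team 4 |
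|---|---|---|---|---|
| Average share | 70 | 50 | 22.5 | **85** |
| Least squares (margins add) | **80** | 40 | 0 | 70 |
| Schnakenberg–Penn (odds multiply) | 5.44 | 2.33 | 1 | **5.67** |

The first method is easily manipulated, since Team 1 can take the lead by beating two newcomers 95–5. Neither of the others rewards this, yet they pick different winners. We would like to know all the methods that behave well when the schedule is altered, and what distinguishes one from another.

We start from a rule that produces only an *ordering* of the teams. It must treat them anonymously, rank a single contest in the obvious way, and handle any finite connected collection of contests with real weights and positive shares. We impose four requirements:

- A team cannot change the existing ranking by playing newcomers.
- Two tied teams that never met can be treated as one.
- A playoff breaks a tie.
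- The ranking is continuous in the data.

Our main result, Theorem 1, is that these requirements hold exactly when the rule has the following form. Each contest transfers stakes among its participants. The stakes sum to zero, depend only on that contest and its participants' scores, and change only by a common factor when all scores are shifted. Teams are ranked by the unique scores at which every team breaks even. A cardinal scale, additivity across contests, and zero-sum accounting of the kind used in Elo's (1978) system are thus all consequences of ordinal axioms.

The theorem lets us derive both of the assumptions of Schnakenberg and Penn. Among break-even rules, their accuracy condition is equivalent to the requirement that two teams cannot alter the ranking by trading votes between contests. If, in addition, a one-time entrant cannot act as a spoiler, then Luce's formula follows and their ranking is the only one left.

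Section 2 reviews earlier work. Section 3 presents the model and proves the representation theorem. Section 4 applies it to paired comparisons, vote trading and spoilers. Section 5 discusses the role of the axioms, and Section 6 concludes.

## 2. PREVIOUS APPROACHES TO CHARACTERIZING RANKINGS

When every voter ranks every alternative, Smith (1973) and Young (1975) show that symmetry, continuity and consistency across electorates force a rule to add up points. For round robins, Rubinstein (1980) characterizes ranking by total wins. These arguments do not carry over to unequal schedules. Csató (2019) shows that a direct analogue of consistency across electorates is incompatible with self-consistency, an axiom that gives credit for facing stronger opponents.

For unequal schedules the standard method is that of Zermelo (1929) and Bradley and Terry (1952). Jech (1983) obtains it from a multiplicative rule for odds together with an accuracy condition. Schnakenberg and Penn extend his approach to contests using the choice axiom of Luce (1959). Hamilton, Tawn and Firth (2023) survey many other derivations, including the sufficiency argument of Bühlmann and Huber (1963). These derivations begin with numerical ratings or winning probabilities. The equations are also a case of matrix scaling (Qu et al., 2023), whose characterization by Balinski and Demange (1989) likewise has a numerical output.

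The ordinal literature has characterized individual eigenvector methods. Slutzki and Volij (2005) treat the fair bets method of Daniels (1969), and Altman and Tennenholtz (2005) treat PageRank. González-Díaz, Hendrickx and Lohmann (2014) compare methods against a list of properties and find that Zermelo's is among the best. To our knowledge, no ordinal characterization of it, or of its extension to contests, has been given.

The work closest in aim to ours is that of Chebotarev and Shamis (1998), who seek a common form for reasonable scoring procedures. For complete paired comparisons, they prove that self-consistent numerical scores are those that solve a system of monotone equations. Their equations need not be additive or zero-sum, and the scores are given at the outset. We derive the scores and both structural properties, for arbitrary connected schedules and contests of any size.

Several of our tools have precedents. Our scale is built by concatenation, as in extensive measurement (Krantz et al., 1971). Passing from convex level sets to linear equations is familiar from the elicitation of statistics (Lambert, Pennock and Shoham, 2008). Lemma 3 was suggested by the unique representability of graphic matroids (Brylawski and Lucas, 1976).

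## 3. THE MODEL

A *contest* $B$ is a finite set of two or more teams, together with a real number of entries $t_i(B)>0$ and a share $r(i,B)>0$ for each $i\in B$. The shares sum to one. Zero shares are admitted in Section 4.3. A *match* is a contest between two teams with one entry each, and a *draw* is a match with equal shares.

A *record* is a nonempty finite formal sum $D=\sum_B w_BB$ with real weights $w_B>0$. A weight may be read as the size of the prize or of the electorate. Team $i$ *earns* $w_Br(i,B)$ in $B$, and $A_i$ denotes its total earnings. The *schedule* of $D$ is the weighted list of its contests with the shares omitted. A record is *connected* if any two of its teams are joined by a chain of contests.

A *ranking rule* assigns to every connected record $D$ a complete and transitive relation $\succeq_D$ on its teams. We include two conventions in this definition. The rule is *anonymous*: renaming the teams renames the ranking. It is also *faithful*: a record $wB$ with one contest is ranked by $r(i,B)/t_i(B)$.

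**Axiom 1** *(Padding). If connected records $D$ and $K$ have exactly one team in common, then $D+K$ ranks the teams of $D$ as $D$ does.*

A team therefore cannot change its standing by setting up a private league of newcomers. This is the bridge player independence of González-Díaz, Hendrickx and Lohmann (2014), stated for contests.

**Axiom 2** *(Aliases). If $i\sim_D j$ and no contest of $D$ contains both, then replacing $j$ by $i$ throughout $D$ leaves the ranking of the remaining teams unchanged.*

If one team has competed under two names and obtained the same rank under each, discovering this changes nothing.

**Axiom 3** *(Playoffs). If $i\sim_D j$ and $M$ is a match between them that is not a draw, then $i$ and $j$ are not tied in $D+wM$, for any $w>0$.*

Write $D^n\to D$ if $D^n=\sum_{k=1}^m w^n_kB^n_k$ and $D=\sum_{k=1}^m w_kB_k$ are connected records on the same teams, $B_k^n$ has the same teams as $B_k$, and all entries, shares and weights converge. Here a weight may be zero, meaning that the contest is absent.

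**Axiom 4** *(Continuity). If $D^n\to D$ and $i\succeq_{D^n}j$ for all $n$, then $i\succeq_D j$.*

**Definitions:** *"Stakes" and "break-even rules."*

1. A *stake system* assigns a number $\varphi(i,B,x)$ to each contest $B$, team $i\in B$ and vector $x\in\mathbb R^B$. It is unaffected by renaming and is jointly continuous in entries, shares and $x$. For some constant $\beta$ and all $s\in\mathbb R$, it satisfies
$$\sum_{i\in B}\varphi(i,B,x)=0,\qquad \varphi(i,B,x+s\mathbf 1)=e^{\beta s}\varphi(i,B,x).$$

2. A vector $x$ *balances* $D$ if
$$\sum_{B\ni i}w_B\,\varphi(i,B,x)=0\quad\text{for every team } i. \tag{1}$$
The stake system is *determinate* if every connected record is balanced by exactly one vector, up to an additive constant.

3. A *break-even rule* is a ranking rule that orders teams by the balancing vectors of some determinate stake system.

We show that Axioms 1–4 characterize break-even rules in three steps. Lemma 1 turns rankings into scores. Lemma 2 shows that having given scores is a linear condition on a record. Lemma 3 splits this condition into one equation for each team.

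### 3.1. *A cardinal scale*

We use Hölder's theorem: a totally ordered Archimedean group has an order-preserving embedding in $(\mathbb R,+)$, unique up to a positive factor.

**Lemma 1** *Under Axioms 1, 2 and 4, each connected record $D$ can be given a score vector $x^D$, defined up to an additive constant and unaffected by renaming, such that:*

*(a) $i\succeq_D j$ if and only if $x^D_i\ge x^D_j$;*

*(b) if $D^n\to D$, then $x^{D^n}_i-x^{D^n}_j\to x^D_i-x^D_j$;*

*(c) if connected records $D$ and $K$ share at least one team, and $x$ restricts to a score vector of each, then $x$ is a score vector of $sD+s'K$ for all $s,s'>0$.*

*Properties (a) and (c) determine the scores up to a common positive factor.*

*Proof:* A *span* is a triple $g=(D,a,b)$, where $D$ is connected and the *foot* $a$ and *tip* $b$ are distinct teams of $D$. To compare two spans, join disjoint copies of them at their feet and compare the tips. Joining three at once and using Axiom 1 shows that this comparison is transitive. Let $G$ be the ordered set of indifference classes, and let $d_D(a,b)$ be the class of $(D,a,b)$. The spans whose foot and tip are tied form one class, denoted $0$, and we put $d_D(a,a)=0$. We use three facts.

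(i) If two copies of a record are joined at corresponding teams, then every team ties with its copy. This follows from anonymity.

(ii) $d_D(a,b)\ge d_D(a,c)$ if and only if $b\succeq_D c$. This follows from (i) and Axiom 1.

(iii) Padding $D$ does not change $d_D(a,b)$, because by Axiom 1 it changes no comparison with another span.

*Step 1: $G$ is a group.* Define $g+g'$ by joining the tip of $g$ to the foot of $g'$. This operation is associative. Attaching both $g'$ and $g''$ to the tip of $g$ and applying (ii) and (iii) gives
$$g+g'\succeq g+g''\iff g'\succeq g''. \tag{2}$$

Next suppose that $g\sim g'$, and join $g+k$ and $g'+k$ at their feet. The tips of $g$ and $g'$ are tied and share no contest, so Axiom 2 lets us merge them. After the merger a renaming exchanges the two copies of $k$, so their tips are tied. They were therefore tied before it, and $g+k\sim g'+k$.

Addition is thus well defined on $G$. By (ii) and (iii), $g+0=g$. By (i), $(D,a,b)+(D,b,a)=0$. An associative operation with a right identity and right inverses defines a group. Joining two copies of $D$ at $b$ and using (i)–(iii) also gives
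$$d_D(a,b)+d_D(b,c)=d_D(a,c). \tag{3}$$

*Step 2: $G$ embeds in $\mathbb R$.* Give $G$ the order topology. Suppose $D^n\to D$ and $d_D(a,b)>g$. Attaching $g$ at $a$ and applying Axiom 4 shows that $d_{D^n}(a,b)>g$ for large $n$. The same holds with the inequalities reversed, so $d_D(a,b)$ is continuous in $D$.

Let $K$ consist of draws along a spanning tree on the teams of $D$. All teams tie in $K$, by Axiom 1. The records $(1-\theta)D+\theta K$ therefore give a continuous path in $G$ from $d_D(a,b)$ to $0$. Hence $G$ is connected, and so it has the least upper bound property.

Fix $g>0$. By (2), the map $k\mapsto g+k$ is an increasing bijection of $G$. It has no fixed point and it moves $0$ upward, so by connectedness it moves every point upward. If $u<v$, taking $g=-u+v$ and using (2) gives $u+k<v+k$. Thus $G$ is an ordered group. It is Archimedean, since a least upper bound of the multiples of $g$ would be a fixed point of $k\mapsto g+k$.

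Hölder's theorem now embeds $G$ in $\mathbb R$. By faithfulness $G\ne\{0\}$, and $G$ is connected, so it is not cyclic. Its image is therefore dense, and its order topology is the one inherited from $\mathbb R$. By (3) we may set $x^D_b-x^D_a=d_D(a,b)$. Parts (a) and (b) follow.

*Step 3: Proof of (c).* Suppose $D'$ arises from $D$ by a merger as in Axiom 2, and let $a,b$ be teams of $D'$. Join a copy of $D$ to $D$ at $a$, so that $b$ ties with its copy, and then carry out the merger in the original. The tie survives, so $d_{D'}(a,b)=d_D(a,b)$. We call this the *copy argument*. It shows that the merger preserves scores as well as ranks.

Now join $D$ to a copy of $K$ at just one of their shared teams. By (iii) and (3), $x$ gives the scores of the result. Each other shared team ties with its copy and never meets it. Merging these pairs in turn produces $D+K$ with scores $x$. In particular, positive integer multiples of a record have the same scores as the record. So do positive rational multiples, and by (b) so do positive real multiples. This proves (c).

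Finally, any scores satisfying (a) and (c) define an order-preserving embedding of $G$ in $\mathbb R$, which gives uniqueness. □

### 3.2. *From scores to stakes*

In this subsection we assume Axioms 1–4 and draw teams from $\Omega=\mathbb R\times\mathbb N$. The first coordinate $h(a)$ of a team is its *height*, and distinct teams of equal height are *twins*. A connected record on $\Omega$ is *fitted* if $h$ is a score vector for it.

Let $V$ be the vector space of finite formal real combinations of contests on $\Omega$, and let $W$ be the span of the fitted records. Write $[D]$ for the class of $D$ in $V/W$. A permutation of $\Omega$ that preserves heights, or shifts them all equally, preserves $W$ and so acts on $V/W$.

Let $M_{ab}$ be the match in which $a$ takes $2/3$ and $b$ takes $1/3$. Let $\delta>0$ be the score difference that this match produces on its own. Distinct teams are *close* if their heights differ by less than $\delta$. From now on a *tree* is a finite tree, with at least one edge, whose edges join close teams. Every finite set of teams lies in a tree. Because twins are plentiful, the tree can be chosen to avoid any finite set of other teams.

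For close $a$ and $b$, define a *link* $L_{ab}(\lambda)$ and a class $u_{ab}$ by
$$L_{ab}(\lambda)=\lambda M_{ab}+(1-\lambda)M_{ba},\qquad u_{ab}=[M_{ab}]-[M_{ba}].$$
As $\lambda$ runs from $0$ to $1$, the score difference in the link moves continuously from $-\delta$ to $\delta$. The link is therefore fitted at some $\lambda^*_{ab}\in(0,1)$, which we take to be $1/2$ for twins, and
$$[L_{ab}(\lambda)]=(\lambda-\lambda^*_{ab})\,u_{ab}. \tag{4}$$
For a tree $T$ with oriented edges $e$, and $\lambda\in[0,1]^T$, put $L_T(\lambda)=\sum_{e}L_e(\lambda_e)$. By Lemma 1(c), $L_T(\lambda^*)$ is fitted.

**Lemma 2** *Let $T$ be a tree.*

*(a) For every contest $B$ among the teams of $T$, some record $\varepsilon B+L_T(\lambda)$ with $\varepsilon>0$ is fitted. Hence $[B]$ is a linear combination of the $u_e$, $e\in T$.*

*(b) The $u_e$, $e\in T$, are linearly independent.*

*(c) A connected record $D$ on $\Omega$ is fitted if and only if $[D]=0$.*

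*Proof:* For a connected record $R$ whose teams are those of $T$, let $\operatorname{err}(R)\in\mathbb R^T$ have the coordinate
$$(x^R_a-x^R_b)-(h(a)-h(b))$$
on the edge $ab$. This vector vanishes exactly when $R$ is fitted. By Lemma 1(c), coordinate $e$ of $\operatorname{err}(L_T(\lambda))$ is positive when $\lambda_e=1$ and negative when $\lambda_e=0$. A continuous map on the cube with this sign pattern has Brouwer degree one at the origin, and in particular has a zero.

(a) By Lemma 1(b) and compactness, the map $\lambda\mapsto\operatorname{err}(\varepsilon B+L_T(\lambda))$ has the same sign pattern for small $\varepsilon$. It therefore has a zero. The second claim follows from (4).

(b) We first show that $[M_{aa'}]\ne0$ for twins $a,a'$. Otherwise $K+M_{aa'}=K'$, where $K$ and $K'$ are nonnegative combinations of fitted records. Add to both $K$ and $K'$ the fitted links of a tree containing every team involved. Both are then fitted, by Lemma 1(c). So $a$ and $a'$ are tied both before and after a playoff, contrary to Axiom 3.

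Now suppose that $\sum_e c_eu_e=0$ with some $c_e\neq0$. Let $a$ be a leaf of the forest $\{e:c_e\ne0\}$, and let $b$ be its neighbor in that forest. Take a twin $a'$ of $a$ outside $T$. Exchanging $a$ and $a'$ in the relation and subtracting gives $u_{ab}=u_{a'b}$.

By (a), applied to the path $a,b,a'$, the class $[M_{aa'}]$ is a combination of $u_{ab}$ and $u_{a'b}$. It is therefore fixed by the exchange, so that $[M_{aa'}]=[M_{a'a}]$. But $M_{aa'}+M_{a'a}$ is fitted. Hence $2[M_{aa'}]=0$, a contradiction.

(c) Suppose that $[D]=0$. Attach to a lowest team of $D$ a path of fitted links through newcomers, climbing to the greatest height in $D$. This changes neither $[D]$ nor whether $D$ is fitted. We may therefore assume that the teams of $D$ are those of a tree $T$.

For $\theta\in(0,1]$ let $R(\theta,\lambda)=(1-\theta)D+\theta L_T(\lambda)$. Its class is $\theta\sum_e(\lambda_e-\lambda^*_e)u_e$. By (b), it can be fitted only at the interior point $\lambda=\lambda^*$. Thus $\operatorname{err}(R(\theta,\cdot))$ never vanishes on the boundary of the cube. Its degree is one at $\theta=1$, and hence at every $\theta\in(0,1]$. It follows that $R(\theta,\lambda^*)$ is fitted for all such $\theta$. Letting $\theta\to0$ shows that $D$ is fitted. The converse holds by the definition of $W$. □

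**Lemma 3** *There are linear functionals $\Phi_a$ on $V/W$, one for each $a\in\Omega$, such that:*

*(a) $\Phi_a[B]=0$ whenever $a\notin B$;*

*(b) $\sum_a\Phi_a=0$;*

*(c) if $\Phi_a(q)=0$ for all $a$, then $q=0$;*

*(d) every zero-sum vector on the teams of a tree equals $(\Phi_a[K])_a$ for some record $K$ made of one positively weighted link on each edge.*

*Every family satisfying (a) and (b) is a multiple of this one.*

*Proof:* Let $Q_a$ be the span of the classes of contests that do not contain $a$, and let $b$ be close to $a$. By Lemma 2(a), any element of $Q_a$ is a combination of the $u_e$ on a tree that contains $b$ and avoids $a$. Adding the edge $ab$ gives another tree, so $u_{ab}\notin Q_a$ by Lemma 2(b).

On the other hand, the teams of any contest lie in a tree in which $a$ is a leaf attached to $b$. So $u_{ab}$ and $Q_a$ span $V/W$. There is therefore a functional $\Phi_a$ with kernel $Q_a$, unique up to scale, and $\Phi_a(u_{ab})\ne0$ for every $b$ close to $a$. This gives (a).

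For (c), write $q\ne0$ as $\sum_ec_eu_e$ on some tree. Then $\Phi_a(q)\ne0$ at any leaf $a$ of the forest $\{e:c_e\neq0\}$.

We now choose the scales. If a tree has $n$ teams, the classes of the contests among them span a space of dimension $n-1$. By (a) and (c), the $n$ functionals belonging to these teams have rank $n-1$ on that space. They therefore satisfy one relation $\sum_a k_a\Phi_a=0$ there, unique up to scale. Evaluating it at $u_{ab}$ shows that $k_a=0$ if and only if $k_b=0$, so no $k_a$ vanishes.

Fix a team $a_0$, and normalize $k_{a_0}=1$ for every tree containing it. The relation for a larger set of teams restricts to the relation for a smaller one. Since the teams of any two trees lie in a third, $k_a$ does not depend on the tree. Replacing $\Phi_a$ by $k_a\Phi_a$ gives (b), and the same reasoning gives uniqueness.

For (d), any zero-sum vector on a tree is a sum of transfers along its edges. The link $wL_{ab}(\lambda)$ transfers $w(\lambda-\lambda^*_{ab})\Phi_a(u_{ab})$ from $b$ to $a$, and this can be any real number. □

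### 3.3. *The representation theorem*

**Theorem 1** *(Representation). A ranking rule satisfies Axioms 1–4 if and only if it is a break-even rule. Its stakes are unique up to replacing $\varphi(i,B,x)$ by $k\varphi(i,B,cx)$, with $k\ne0$ and $c>0$. The same holds for rules defined only on records of matches.*

*Proof: The axioms imply the representation.* Given a contest $B$ and $x\in\mathbb R^B$, place the teams of $B$ in $\Omega$ at heights $x$, and define
$$\varphi(i,B,x)=\Phi_i[B].$$

If a permutation $\pi$ of $\Omega$ shifts all heights equally, then the family $\Phi_{\pi a}\circ\pi$ satisfies (a) and (b) of Lemma 3. It is therefore a multiple of the family $\Phi_a$. If $\pi$ fixes two twins $a,a'$, evaluating at $u_{aa'}$ shows that the multiple is one. Any two placements of $B$ at heights $x$ differ by such a permutation. So $\varphi$ is well defined and unaffected by renaming. It sums to zero by Lemma 3(b). Taking $\pi$ to be the shift by $s$ gives
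$$\varphi(i,B,x+s\mathbf 1)=\chi(s)\varphi(i,B,x),\qquad \chi(s+s')=\chi(s)\chi(s'),\qquad\chi(0)=1.$$

To prove continuity, let $(B^n,x^n)\to(B,x)$ and fix $i\in B$. Add auxiliary teams of fixed heights, including twins $o,o'$ of height $x_i$. Choose them, and a tree $T$ containing $B$, so that deleting the edge $oo'$ cuts off exactly $\{i,o\}$. For large $n$, the edges of $T$ still join close teams at heights $x^n$.

The sign conditions in the proof of Lemma 2(a) are strict inequalities on compact sets. So there is one $\varepsilon>0$ such that, for all large $n$, some record $\varepsilon B^n+L_T(\lambda^n)$ is fitted at heights $x^n$. Applying $\Phi_i+\Phi_o$ to it gives
$$\varepsilon\,\varphi(i,B^n,x^n)+\left(\lambda^n_{oo'}-\tfrac12\right)\Phi_o(u_{oo'})=0,$$
where $\Phi_o(u_{oo'})$ does not depend on $n$. By Lemma 1(b), any limit point $\lambda$ of the $\lambda^n$ makes $\varepsilon B+L_T(\lambda)$ fitted at heights $x$. It thus satisfies the same equation with $(B,x)$ in place of $(B^n,x^n)$. Hence $\varphi(i,B^n,x^n)\to\varphi(i,B,x)$.

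It follows that $\chi$ is continuous, so $\chi(s)=e^{\beta s}$ and $\varphi$ is a stake system. By Lemmas 2(c) and 3(c), a vector balances a connected record exactly when it is a score vector for that record. So $\varphi$ is determinate and represents the rule.

The balancing vectors of any other determinate system for the rule satisfy (a) and (c) of Lemma 1, so they equal $x^D$ after a change of unit. Its stakes then define functionals on $V/W$ that satisfy (a) and (b) of Lemma 3. This proves uniqueness.

*The representation implies the axioms.* Balancing vectors of $D$ and $K$, shifted to agree at their one common team, balance $D+K$. This gives Axiom 1. Merging two tied teams adds their equations in (1), which gives Axiom 2.

For Axiom 3, suppose that $x$ balances $D$ and $y$ balances $D+wM$, with $x_i=x_j=y_i=y_j$. Let $D'$ be a copy of $D$ that shares only $i$ and $j$ with it. Then $D+D'+wM$ is balanced by using $x$ on $D$ and $y$ on $D'$, and also by using $y$ on $D$ and $x$ on $D'$. Determinacy gives $x=y$. Equal scores then balance $M$ alone, contrary to faithfulness.

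For Axiom 4, let $f(d)$ be the stake of $a$ in $M_{ab}$ at scores $(d/2,-d/2)$. It has a single zero $\delta>0$, and so has constant sign on $(-\infty,\delta)$. When $x_a-x_b=d$, the stake of $a$ in $L_{ab}(\lambda)$ is a positive multiple of
$$\lambda f(d)-(1-\lambda)f(-d).$$
Given $|d_0|<\delta$, some $\lambda\in(0,1)$ makes this expression vanish at $d_0$. By determinacy it vanishes nowhere else. It has opposite signs at $d=\delta$ and $d=-\delta$, so it changes sign at $d_0$.

Let $D^n\to D$, and let $x$ balance $D$. Pad all these records with the same path of links, as in Lemma 2(c). We may then assume that their teams carry a spanning tree on whose edges $|x_a-x_b|<\delta$. Let $K$ consist of one link on each edge, each balanced by $x$.

Hold one team's score fixed. Use edge differences as coordinates for scores and edge transfers as coordinates for total stakes. By the sign changes just found, the total stakes of $K$ have degree $\pm1$ on every box around $x$. Each record $(1-\theta)K+\theta D$ is balanced by $x$ alone, so the total stakes of $D$ have the same degree. By uniform convergence on the box, so do those of $D^n$ for large $n$. The balancing vector of $D^n$ therefore lies in the box. As the box is arbitrary, the scores converge, and Axiom 4 follows.

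Every contest introduced in this section was a match or a copy of a given contest. The proof therefore applies unchanged to records of matches. □

## 4. APPLICATIONS

### 4.1. *Paired comparisons*

For matches, determinacy can be replaced by an explicit condition. This gives a complete list of the rules that satisfy our axioms.

**Theorem 2** *(Paired comparisons). A ranking rule for records of matches satisfies Axioms 1–4 if and only if it ranks teams by the solution of*
$$\sum_{B=\{i,j\}}w_B\,e^{\beta(x_i+x_j)/2}\,f\big(r(i,B),\,x_i-x_j\big)=0\quad\text{for every } i, \tag{5}$$
*for some $\beta\in\mathbb R$ and some continuous $f:(0,1)\times\mathbb R\to\mathbb R$ such that:*

- *$f(1-p,-d)=-f(p,d)$;*
- *$f(p,\cdot)$ is strictly decreasing and has a zero with the sign of $p-\frac12$.*

*For every such $\beta$ and $f$, and every connected record, (5) has exactly one solution up to an additive constant.*

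*Proof:* Let $\varphi$ be given by Theorem 1, and let $f(p,d)$ be the stake of a team with share $p$ at scores $(d/2,-d/2)$. Then (1) becomes (5). Only monotonicity remains to be shown.

Suppose that $f(p,d_1)=f(p,d_2)=c$ with $d_1\ne d_2$. Put $x_a=d_1+d_2$ and $x_b=0$. Let $a$ take share $p$ against a team $m$ with weight $e^{-\beta x_a/2}$, and let $m$ take share $p$ against $b$ with weight one. If $x_m$ is $d_1$ or $d_2$, then $m$ breaks even and $ce^{\beta x_m/2}$ passes from $b$ to $a$.

Give a second team $m'$ the same two matches. The total stakes are the same at $(x_m,x_{m'})=(d_1,d_2)$ and at $(d_2,d_1)$. By Lemma 3(d), we can cancel them with links that avoid $m$ and $m'$. The resulting record contradicts determinacy. So each $f(p,\cdot)$ is injective, hence strictly monotone. By continuity the direction is the same for all $p$, and we may change the sign of $\varphi$ to make it decreasing.

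Conversely, take $\beta$ and $f$ as stated. The resulting rule is faithful, so by Theorem 1 it suffices to prove the last sentence.

For existence, let the record have $n$ teams, and let $\Gamma$ bound the absolute values of the zeros of $f(r(i,B),\cdot)$ over its matches. For positive numbers $c_B$, the function
$$-\sum_{B=\{i,j\}} c_B\int_0^{y_i-y_j}f(r(i,B),s)\,ds$$
is strictly convex and coercive on $\{\sum_i y_i=0\}$. It has a unique minimizer, which is continuous in $(c_B)$ and solves (5) with $c_B$ in place of $w_Be^{\beta(x_i+x_j)/2}$.

We bound this minimizer by a gap argument like that of Jech (1983). If two consecutive scores differed by more than $\Gamma$, the teams above the gap would have a negative total stake, which is impossible. So the minimizer lies in the compact convex set $\{\sum_i y_i=0,\ \max y-\min y\le n\Gamma\}$. Map each $x$ in this set to the minimizer for $c_B=w_Be^{\beta(x_i+x_j)/2}$. Brouwer's theorem gives a fixed point, which solves (5).

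For uniqueness, let $x$ and $y$ be solutions and put $z=y-x$. The functions $U_\pm(s)=\int_0^se^{\pm\beta\tau/2}d\tau$ satisfy
$$e^{\beta(z_i+z_j)/2}\big(U_-(z_i)-U_-(z_j)\big)=U_+(z_i)-U_+(z_j).$$
Multiply Team $i$'s equation at $x$ by $U_+(z_i)$ and its equation at $y$ by $U_-(z_i)$. Subtracting and summing over teams gives
$$\sum_{B=\{i,j\}}w_Be^{\beta(x_i+x_j)/2}\big[f(r(i,B),x_i-x_j)-f(r(i,B),y_i-y_j)\big]\big[U_+(z_i)-U_+(z_j)\big]=0.$$
Each term is positive unless $z_i=z_j$. Since the record is connected, $z$ is constant. □

When $\beta=0$, the rule minimizes a sum of strictly convex losses. Three classical methods appear as follows.

| Method | $\beta$ | $f(p,d)$ |
|---|---|---|
| Zermelo–Bradley–Terry | $0$ | $p-1/(1+e^{-d})$ |
| Least squares | $0$ | $2p-1-d$ |
| Fair bets | $1$ | $pe^{-d/2}-(1-p)e^{d/2}$ |

### 4.2. *Vote trading and accuracy*

We return to contests of any size. Two parties that compete in two districts might agree to swap equal numbers of votes between them. The next axiom makes this pointless.

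**Axiom 5** *(Trades). Suppose that $D$ contains $wB+w'B'$, where $i$ and $j$ belong to both contests. Moving an amount of earnings from $j$ to $i$ in $wB$, and the same amount from $i$ to $j$ in $w'B'$, leaves the ranking unchanged.*

This is a two-team relative of the cycle independence axioms of Henriet (1985) and Bouyssou (1992). An alternative is to require that totals decide between teams with the same schedule, as in the homogeneous treatment of victories of González-Díaz, Hendrickx and Lohmann (2014).

**Axiom 5′** *(Equal schedules). If exchanging $i$ and $j$ preserves the schedule of $D$, then $i\succeq_D j$ if and only if $A_i\ge A_j$.*

Call a break-even rule *accurate* if its stakes can be written as
$$\varphi(i,B,x)=r(i,B)-P(i,B,x),$$
where $P$ depends only on the entries and on score differences. The numbers $P(i,B,x)$ sum to one and serve as expected shares, although they need not be positive. Equation (1) then reads $A_i=E_i(x)$, where $E_i(x)=\sum_{B\ni i}w_BP(i,B,x)$. This is the second axiom of Schnakenberg and Penn.

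**Theorem 3** *(Accuracy). For a break-even rule on contests of any size, Axiom 5, Axiom 5′ and accuracy are equivalent. For a break-even rule on matches, Axiom 5′ implies accuracy.*

*Proof: Axiom 5 implies accuracy.* Fix $B$, $x$ and $i,j\in B$. Let $B'$ result from moving a share $\varepsilon>0$ from $j$ to $i$, and let $Z$ be the draw between $i$ and $j$. By Lemma 3(d), there is a record $K$ of links such that $B+6\varepsilon Z+K$ is connected and is balanced by an extension of $x$. A trade turns this record into $B'+6\varepsilon M_{ji}+K$. By the copy argument, the scores are unchanged. Subtracting the two systems (1) gives
$$\varphi(\cdot,B',x)-\varphi(\cdot,B,x)=\varepsilon\,c(x_i,x_j)(\mathbf 1_i-\mathbf 1_j), \tag{6}$$
where $c(x_i,x_j)=6[\varphi(i,Z,x)-\varphi(i,M_{ji},x)]$.

In a three-team contest, move a small share from $j$ to $i$, then from $k$ to $j$, then from $i$ to $k$. This restores the contest, so coordinate $j$ of (6) gives $c(x_i,x_j)=c(x_j,x_k)$ for all scores. Hence $c$ is constant. It is not zero, because equal scores balance $Z$ but not $M_{ji}$. Since shifting scores by $s$ multiplies $c$ by $e^{\beta s}$, we have $\beta=0$.

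Scale the stakes so that $c=1$. Any two outcomes of a contest are connected by two-team transfers that keep all shares positive. So (6) shows that $\varphi-r$ does not depend on the shares.

*Axiom 5′ implies accuracy.* Scale the stakes so that the winner of $M_{ab}$ receives $e^{\beta y}/6$ when both teams have score $y$. Let $B$ and $B'$ differ only in their shares, fix $x$ and $i\in B$, and put $\Delta=\varphi(i,B,x)-\varphi(i,B',x)$.

Form a record from $B$ and from $B'$ with $i$ replaced by a new twin $i'$. Add $wM_{i'i}$ with $w=3\Delta e^{-\beta x_i}$, where a negative $w$ stands for $|w|M_{ii'}$. The total stakes of $i$ and $i'$ are now equal. Cancel their common value by giving them identical matches against a third twin. Then cancel the stakes of all other teams with links that avoid $i$ and $i'$.

The result is connected and balanced, and in it $i$ and $i'$ are tied and have the same schedule. Axiom 5′ gives
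$$0=A_i-A_{i'}=r(i,B)-r(i,B')-w/3.$$
Thus $\Delta=e^{\beta x_i}\big(r(i,B)-r(i,B')\big)$. Applying this to both teams of a match with unequal scores, and using the fact that stakes sum to zero, gives $\beta=0$. So $\varphi-r$ does not depend on the shares. If $B$ is a match, this argument uses only matches.

*Accuracy implies both axioms.* The equations $A_i=E_i(x)$ involve only the schedule and the totals, which gives Axiom 5.

Suppose that exchanging $i$ and $j$ preserves the schedule. If $x_i=x_j$, then $A_i=E_i(x)=E_j(x)=A_j$. If $A_i=A_j$, then exchanging $x_i$ and $x_j$ gives another solution, so $x_i=x_j$. If $A_i>A_j$, join $D$ by a line segment to a single contest among all its teams, with one entry each, in which $i$ has a larger share than $j$. Along the segment $i$ and $j$ have the same schedule and $A_i>A_j$, so they are never tied. Faithfulness and Axiom 4 give $i\succ_D j$. □

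Contests with three teams are essential to the first implication. On matches, fair bets satisfies Axiom 5 because its stakes are linear in earnings, but it has $\beta\neq0$ and so is not accurate.

### 4.3. *Spoilers and Luce's formula*

Our last requirement is that a candidate who appears on a single ballot, and only brings in additional votes, cannot reorder the others.

**Axiom 6** *(Spoilers). Suppose that a team appears in just one contest of $D$, and that this contest has at least three teams. Deleting that team, while keeping the entries and earnings of the others, leaves their ranking unchanged.*

The *Schnakenberg–Penn rule* ranks teams by the solution of $A_i=E_i(x)$ with
$$P(i,B,x)=\frac{t_i(B)e^{x_i}}{\sum_{j\in B}t_j(B)e^{x_j}}. \tag{7}$$
On matches it is Zermelo's rule.

To cover outright wins, we now also consider zero shares. Following Schnakenberg and Penn, call a record *pairwise comparable* if every nonempty proper set of its teams has a member that receives a positive share in some contest including a nonmember. A ranking rule on this larger domain must satisfy an axiom whenever all the records in it are pairwise comparable.

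**Theorem 4** *(Characterization). A ranking rule satisfies Axioms 1–6 if and only if it is the Schnakenberg–Penn rule. Axiom 5′ may be used in place of Axiom 5. Both statements also hold on the domain of pairwise comparable records with zero shares allowed.*

*Proof:* We first check that the rule is well defined, using the standard likelihood argument. The function
$$\ell(x)=\sum_Bw_B\sum_{i\in B}r(i,B)\log P(i,B,x)$$
has partial derivatives $A_i-E_i(x)$ and is strictly concave modulo constants. Its terms are nonpositive. On an upper level set, $x_j-x_i$ is therefore bounded above whenever $i$ has a positive share in a contest with $j$. Pairwise comparability then bounds all differences. So $\ell$ has a maximizer, which is unique up to a constant.

*Positive shares.* A single contest is balanced by $x_i=\log(r(i,B)/t_i(B))$, so the rule is faithful. Theorems 1 and 3 give Axioms 1–5 and 5′. A one-time entrant earns exactly its expected earnings. Deleting it therefore reduces the weight of its contest and the denominator of (7) in the same proportion. The other teams' equations are unchanged, which gives Axiom 6.

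Conversely, a rule satisfying the axioms is accurate, by Theorems 1 and 3. By the copy argument, the deletions in Axiom 6 preserve scores. In a record with one contest, $x_i-x_j$ thus depends only on the entries and earnings of $i$ and $j$.

Let $\psi(t,a)$ be the lead of a team with $t$ entries and earnings $a$ over a team with one entry and earnings one. Adding the latter team to any single contest shows that
$$x_i-x_j=\psi(t_i,a_i)-\psi(t_j,a_j),$$
where $a_i$ denotes earnings. By faithfulness, $\psi(t,a)$ is a strictly increasing function of $a/t$, which we write as $\psi(a/t)$. By Lemma 1(c), scaling all earnings preserves scores, so $\psi(sa)-\psi(s)=\psi(a)$. Hence $\psi$ is a positive multiple of the logarithm, and we choose the unit of score so that $\psi=\log$.

Now fix any entries and any $x$. The contest whose shares equal the right side of (7) has score vector $x$. Its stakes $r-P$ therefore vanish at $x$, which proves (7).

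*Zero shares.* Let $D$ be pairwise comparable, with Schnakenberg–Penn scores $x$. For $\theta\in(0,1]$, let $D_\theta$ replace each share $r$ by $(1-\theta)r+\theta P$, with $P$ evaluated at $x$. Then $D_\theta$ has positive shares and has the same schedule, totals and scores as $D$. A rule satisfying the axioms ranks $D_\theta$ by $x$. Letting $\theta\to0$ gives
$$x_i\ge x_j\ \Longrightarrow\ i\succeq_D j. \tag{8}$$

Suppose that $x_i>x_j$. Let two newcomers play identical matches against $j$, chosen to put their scores strictly between $x_j$ and $x_i$. They are tied, by (8). Add a playoff between them, light enough that both scores stay in that interval. By (8), both now rank weakly between $j$ and $i$, and by Axiom 3 they are not tied. So $i$ ranks strictly above $j$, and Axiom 1 gives $i\succ_D j$.

It remains to check that the Schnakenberg–Penn rule satisfies the axioms on this domain. The verifications of Axioms 1, 2, 5 and 6 are unchanged. Axioms 3 and 5′ follow by replacing $D$ with $D_1$. Axiom 4 holds because, when finite concave functions converge pointwise to one with a unique maximizer, their maximizers converge. □

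On matches Axiom 6 has no force. It can be replaced by a special case of the negative responsiveness to losses of Slutzki and Volij (2005).

**Axiom 6′** *(Scaled losses). Take a connected record of draws, and multiply the earnings that each team $i$ concedes to each opponent by a factor $s_i>0$. In the resulting record, $i\succeq j$ if and only if $s_i\le s_j$.*

**Corollary 1** *(Zermelo's ranking). On pairwise comparable records of matches, with or without zero shares, Zermelo's rule is the only ranking rule that satisfies Axioms 1–4, 5′ and 6′.*

*Proof:* Zermelo's rule satisfies Axiom 6′ because $x_i=-\log s_i$ fits every match exactly. It satisfies the other axioms by Theorem 4.

Conversely, on positive shares a rule satisfying the axioms is accurate, by Theorems 1 and 3. Let $\psi(\rho)$ be the score difference in a single match whose earnings have ratio $\rho$. Apply Axiom 6′ to a path of four teams with factors $1,s,ss',1$. The end teams tie, so $\psi(s)+\psi(s')=\psi(ss')$. Since $\psi$ is continuous and is positive above one, it is a positive multiple of the logarithm. The derivation of (7) and the extension to zero shares now proceed as in Theorem 4, using only matches. □

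## 5. THE ROLE OF THE AXIOMS

Axiom 3 may look like a technicality, but Theorem 1 fails without it. On matches, rank teams by minimizing $\sum_Bw_B(|z_B|+z_B^2)$, where $z_B=x_i-x_j-(2r(i,B)-1)$. The minimizer is unique up to a constant and is continuous in the record. It is also preserved by padding and by merging tied teams. However, a light playoff added to a draw leaves the two teams tied, so this is not a break-even rule.

Neither Axiom 5 nor Axiom 6 can be dropped from Theorem 4. Let $\tau_i=t_i(B)/\sum_jt_j(B)$, and consider first the least squares stakes
$$r(i,B)-\tau_i-t_i(B)\Big(x_i-\sum_j\tau_jx_j\Big).$$
They are the negative gradient of a quadratic that is strictly convex modulo constants, so they are determinate. The rule is faithful and accurate, and so satisfies Axioms 1–5. By the uniqueness of stakes it is not the Schnakenberg–Penn rule, so it violates Axiom 6.

Consider next the stakes
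$$r(i,B)e^{-x_i}-\tau_i\sum_jr(j,B)e^{-x_j}.$$
Here (1) says that $(e^{-x_i})$ is a stationary measure of an irreducible Markov chain, so the system is determinate. The rule is faithful. Deleting a one-time entrant, who breaks even, leaves the ratio $\sum_jw_Br(j,B)e^{-x_j}/\sum_jt_j(B)$ unchanged, and with it the other teams' weighted stakes. The rule thus satisfies Axioms 1–4 and 6. It violates Axiom 5, since $\beta=-1$.

## 6. CONCLUSIONS AND EXTENSIONS

Methods for unequal schedules are usually obtained by assuming that teams have scores and then choosing equations for them. We have shown that, for anonymous and faithful rules on connected records with positive shares, four ordinal requirements already imply that scores exist and solve additive, zero-sum equations. Within this class, ruling out vote trading yields the accuracy condition, and also ruling out spoilers yields Luce's formula. An analyst can therefore justify the Schnakenberg–Penn ranking without believing that outcomes were generated by Luce's model.

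The results have three limits. First, the axioms exclude particular manipulations. They do not say that a team can never gain by choosing among established opponents. Second, the proofs use real weights and an unlimited supply of teams, so they leave open which rules are possible in a league of fixed size or with whole numbers of games. Third, for contests of more than two teams, Theorem 1 states determinacy as a condition on the stakes, whereas Theorem 2 makes it explicit for matches.

## REFERENCES

Altman, Alon and Moshe Tennenholtz. 2005. "Ranking Systems: The PageRank Axioms." *Proceedings of the 6th ACM Conference on Electronic Commerce*, 1–8.

Balinski, Michel and Gabrielle Demange. 1989. "An Axiomatic Approach to Proportionality between Matrices." *Mathematics of Operations Research* 14(4):700–719.

Bouyssou, Denis. 1992. "Ranking Methods Based on Valued Preference Relations: A Characterization of the Net Flow Method." *European Journal of Operational Research* 60(1):61–67.

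Bradley, Ralph A. and Milton E. Terry. 1952. "Rank Analysis of Incomplete Block Designs: I. The Method of Paired Comparisons." *Biometrika* 39:324–345.

Brylawski, Thomas and Dean Lucas. 1976. "Uniquely Representable Combinatorial Geometries." In *Teorie Combinatorie*, Vol. 1. Rome: Accademia Nazionale dei Lincei.

Bühlmann, Hans and Peter J. Huber. 1963. "Pairwise Comparison and Ranking in Tournaments." *Annals of Mathematical Statistics* 34(2):501–510.

Chebotarev, Pavel and Elena Shamis. 1998. "Characterizations of Scoring Methods for Preference Aggregation." *Annals of Operations Research* 80:299–332.

Csató, László. 2019. "Some Impossibilities of Ranking in Generalized Tournaments." *International Game Theory Review* 21(1). arXiv:1701.06539.

Daniels, H. E. 1969. "Round-Robin Tournament Scores." *Biometrika* 56(2):295–299.

Elo, Arpad. 1978. *The Rating of Chessplayers, Past and Present*. New York: Arco.

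González-Díaz, Julio, Ruud Hendrickx and Edwin Lohmann. 2014. "Paired Comparisons Analysis: An Axiomatic Approach to Ranking Methods." *Social Choice and Welfare* 42(1):139–169.

Hamilton, Ian, Nicholas Tawn and David Firth. 2023. "The Many Routes to the Ubiquitous Bradley–Terry Model." arXiv:2312.13619.

Henriet, Dominique. 1985. "The Copeland Choice Function: An Axiomatic Characterization." *Social Choice and Welfare* 2(1):49–63.

Jech, Thomas. 1983. "The Ranking of Incomplete Tournaments: A Mathematician's Guide to Popular Sports." *American Mathematical Monthly* 90(4):246–266.

Krantz, David H., R. Duncan Luce, Patrick Suppes and Amos Tversky. 1971. *Foundations of Measurement*, Vol. 1. New York: Academic Press.

Lambert, Nicolas, David Pennock and Yoav Shoham. 2008. "Eliciting Properties of Probability Distributions." *Proceedings of the 9th ACM Conference on Electronic Commerce*, 129–138.

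Luce, R. Duncan. 1959. *Individual Choice Behavior*. New York: Wiley.

Qu, Zhaonan, Alfred Galichon, Wenzhi Gao and Johan Ugander. 2023. "On Sinkhorn's Algorithm and Choice Modeling." arXiv:2310.00260.

Rubinstein, Ariel. 1980. "Ranking the Participants in a Tournament." *SIAM Journal on Applied Mathematics* 38(1):108–111.

Schnakenberg, Keith and Elizabeth Maggie Penn. 2014. "Scoring from Contests." *Political Analysis* 22(1):86–114.

Slutzki, Giora and Oscar Volij. 2005. "Ranking Participants in Generalized Tournaments." *International Journal of Game Theory* 33(2):255–270.

Smith, John H. 1973. "Aggregation of Preferences with Variable Electorate." *Econometrica* 41(6):1027–1041.

Young, H. Peyton. 1975. "Social Choice Scoring Functions." *SIAM Journal on Applied Mathematics* 28(4):824–838.

Zermelo, Ernst. 1929. "Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung." *Mathematische Zeitschrift* 29:436–460.
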